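# Sharp Thresholds for Matrix Completion by Information Cascading

Claude

*Autonomous unpublished manuscript*

## Abstract

Meka, Jain and Dhillon showed that a non-degenerate matrix of rank $k$ can be completed by solving $k\times k$ linear systems, provided that its $k$ best observed rows start a complete cascade in the sampling graph. For Chung-Lu-Vu graphs of density $p$, they proved that expected degrees of order $k\log n/p^k$ suffice. We determine the threshold for this event. For fixed $k$ and arbitrary weights whose edge probabilities tend to zero, we give a deterministic criterion that is necessary and sufficient up to a factor $1+\varepsilon$ in the sampling rate. For all $k$ and all weights, we remove the factor $p^{-k}$ from the degree condition, keeping only a weaker requirement on the density. For power-law weights we compute the threshold at every exponent $\beta>2$. When $\beta\le3$, the cascade needs $\Theta(n\log n)$ entries and matches the information-theoretic limit to second order.

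## 1 Introduction

In many partially observed matrices, a few rows and columns account for a large share of the known entries. Low-rank matrix completion asks for a matrix $M\in\mathbb R^{m\times n}$ of rank $k$, given its entries on a set $\Omega\subseteq[m]\times[n]$. We regard $\Omega$ as the edge set of a bipartite *sampling graph* on the rows $U=\{u_1,\dots,u_m\}$ and columns $V=\{v_1,\dots,v_n\}$.

Most guarantees assume an incoherent matrix and uniform samples. Meka, Jain and Dhillon [15] assumed instead:

A1 $M$ is *non-degenerate*, meaning that the rows of its two factors are in general position.

A2 The sampling graph comes from the Chung-Lu-Vu (CLV) model, with expected degrees $p_i,q_j$ and density $p$.

Their algorithm, ICMC, succeeds when an infection started at $k$ rows reaches the whole graph. Their main theorem [15, Theorem 4.1] takes $m\le n$ and starts from the $k$ rows of highest degree. It gives success with probability $1-n^{-\gamma}$ if

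$$\min(p_i,q_j)\ge c(\gamma)\,k\log n/p^k. \tag{1.1}$$

The smallest expected degree is at most $mp$, so (1.1) forces $mp^{k+1}\ge c(\gamma)k\log n$. For square matrices it therefore requires density above $n^{-1/(k+1)}$, although a remark in [15] quotes $n^{-1/k}$. The authors expected skewed degrees to help, but (1.1) does not detect this.

We prove the following.

- **The exact threshold (Theorem 4.1).** For fixed $k\ge2$ and any weights with vanishing edge probabilities, there are only two obstructions to a complete cascade. One is a vertex of degree below $k$. The other is a point at which an explicit function of one variable fails to exceed its argument. We assume no tail condition, limiting degree distribution or relation between $m$ and $n$.
- **A stronger form of (1.1) (Theorem 4.2).** The conclusion of [15] holds for every $k$ and every CLV instance under weaker hypotheses. For $m=n$, these say that the expected degrees and $np^k$ are at least $c(\gamma)k\log n$.
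- **All power laws (Theorem 5.1).** The threshold has three regimes, separated at $\beta=3$ and $\beta=k+2$. For $2<\beta\le3$ it lies at minimum expected degree $\log n+(k-2)\log\log n$, and no algorithm succeeds below it.

Apart from this last case, our lower bounds concern the cascade from the stated seeds. They are not lower bounds for all completion algorithms.

## 2 Previous Work and Preliminaries

Under uniform sampling, the line of work begun by Candès and Recht [3] has reached $O(\mu nk\log n)$ entries for $\mu$-incoherent matrices [18]. Chen et al. [4] allow coherent matrices if the sampling follows their leverage scores. Kelner et al. [12] recover most rows and columns of any low-rank matrix, and all of them under a regularity assumption. Uniqueness thresholds for generic matrices appear in [9]. In their settings these results need fewer samples than ICMC. They do not give recovery of every non-degenerate matrix from a prescribed CLV model.

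The cascade is also known as bootstrap percolation. Janson et al. [11] analyzed it on $G(n,p)$, including the scale $p=n^{-1/k}$ and the role of low degrees. The best seed sets in $G(n,p)$ are studied in [2, 7]. Amini and Fountoulakis [1] treated sparse power-law graphs with $2<\beta<3$.

The closest general result is due to Fountoulakis, Kang, Koch and Makai [8]. For sparse graphs whose weight tail dominates a power law of exponent 3, they find the order of the density of *random* seeds needed to infect a positive fraction of the vertices. Seed thresholds with growing degrees are studied in [10, 16]. For seeds chosen by degree, Schoenebeck and Yu [17] obtain a positive fraction in configuration models with $2<\beta<3$. Completion requires exactly $k$ seeds and the infection of every vertex. We know of no earlier characterization of this event for general weights.

We borrow two ideas. Lemma 3.2 is a form of the equivalence between cascade and threshold models in [13], and is close to the exposure argument of [11]. The spread from a dense core to lighter vertices in Section 5 follows [1, 8].

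### 2.1 The Random Graph Model

A CLV instance [5] has positive weights $p_1\ge\dots\ge p_m$ and $q_1\ge\dots\ge q_n$. Each list sums to $w$, and $p_1q_1\le w$. The edges $u_iv_j$ appear independently with probabilities $p_iq_j/w$. The weight $d_v$ of a vertex $v$ is its expected degree, and the density is $p=w/mn$.

We assume $m,n>k$ and put $N=\max(m,n)$ and $L_0=\{u_1,\dots,u_k\}$. Ties in degree are broken by index. Logarithms are natural, and "w.h.p." means with probability tending to 1 as $N\to\infty$.

## 3 Matrix Completion and the Cascading Process

**Definition 3.1** *A matrix $M$ of rank $k$ is non-degenerate if $M=XY^T$, where $X$ and $Y$ have $k$ columns and all their $k\times k$ submatrices are invertible.*

Start with a set of infected *seeds*, and repeatedly infect every vertex that has at least $k$ infected neighbors. The seeds are *completely cascading* if all vertices become infected.

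ICMC takes $k$ seed rows and, by a change of basis, sets the corresponding rows of $X$ to the identity. Each newly infected vertex has $k$ observed entries that form an invertible system for its row of $X$ or $Y$. This gives the following.

**Theorem 3.1 ([15])** *If its $k$ seed rows are completely cascading, ICMC recovers every non-degenerate matrix of rank $k$.*

Computing the factors takes $O(|\Omega|+(m+n)k^3)$ operations.

We first move the randomness from the edges to the vertices. Let $f_v(S)$ be the probability that $v$ has at least $k$ neighbors in a fixed set $S$. Give each vertex an independent uniform variable $\xi_v\in(0,1)$. Call $S$ *closed* if it contains every $v$ with $\xi_v\le f_v(S)$.

**Lemma 3.2** *For a fixed seed set $A$, the final infected set has the same law as the smallest closed set containing $A$.*

**Proof** Fix a trajectory $A=A_0\subseteq A_1\subseteq\dots\subseteq A_\infty$, and put $A_{-1}=\emptyset$. The cascade follows it exactly when each $v\in A_{t+1}\setminus A_t$ has $k$ neighbors in $A_t$ but not in $A_{t-1}$, and each $v\notin A_\infty$ has fewer than $k$ neighbors in $A_\infty$.

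The condition on $v$ involves only edges to vertices infected strictly earlier. So the conditions involve disjoint edges and are independent. Their probabilities are $f_v(A_t)-f_v(A_{t-1})$ and $1-f_v(A_\infty)$, respectively. The process that repeatedly adds all $v$ with $\xi_v\le f_v(A_t)$ has the same trajectory probabilities, and it ends at the smallest closed set containing $A$. $\square$

Next we describe a set by a single number. Until the end of Section 4.1, $k\ge2$ and $\kappa>1$ are fixed. The constants $c,C>0$ depend only on them.

**Definition 3.2** *Let $e_l$ be the $l$-th elementary symmetric polynomial. The strength of a nonnegative vector $z$ is $\operatorname{str}(z)=(k!\,e_k(z))^{1/k}$. For a set $S$ on one side of the graph, $\operatorname{str}(S)$ is the strength of $(d_v/w)_{v\in S}$.*

Let $|z|$ be the sum of the entries of $z$, and let $\tau(z)$ be the sum without the $k-1$ largest. Both $\tau$ and $\operatorname{str}$ are monotone in $z$. For $1\le l\le k$ we have $\tau e_{l-1}\le le_l\le|z|e_{l-1}$. Hence

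$$\tau(z)\le\operatorname{str}(z)\le|z|,\qquad e_{k-l}(z)\le(k/\tau(z))^l\,e_k(z). \tag{3.1}$$

Put $\psi(t)=\Pr[\mathrm{Poisson}(t)\ge k]$. Since $e^{-t}t^k/k!\le\psi(t)\le t^k/k!$,

$$\psi(zt)\ge e^{-1}z^k\psi(t)\quad\text{whenever }zt\le1. \tag{3.2}$$

**Lemma 3.3** *There is $\eta=\eta(k,\kappa)>0$ such that, if $p_1q_1/w\le\eta$, then every vertex $v$ and every set $S$ on the opposite side satisfy*
$$\psi(d_v\operatorname{str}(S)/\kappa)\le f_v(S)\le\psi(\kappa\,d_v\operatorname{str}(S)).$$

**Proof** Let $\pi$ be the vector of edge probabilities from $v$ to $S$. Put $\mu=|\pi|$ and $s=\operatorname{str}(\pi)=d_v\operatorname{str}(S)$, so that $\mu-k\eta\le s\le\mu$.

We have $(1-\mu)s^k/k!\le f_v(S)\le s^k/k!$. This proves the claim when $\mu$ is below a small constant $\delta$. For $\mu\ge1$,

$$e^{-\mu/(1-\eta)}\le1-f_v(S)\le k\mu^{k-1}e^{k-\mu}. \tag{3.3}$$

Also $e^{-t}\le1-\psi(t)\le kt^{k-1}e^{-t}$ for $t\ge1$. This proves the claim for small $\eta$ when $\mu$ exceeds a large constant $B$.

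For $\delta\le\mu\le B$, Le Cam's inequality [14] gives $|f_v(S)-\psi(\mu)|\le\sum\pi_i^2\le\eta B$. Since $\psi$ is continuous and strictly increasing, a small enough $\eta$ suffices. $\square$

**Lemma 3.4** *Let $Z$ have independent nonnegative entries, mean $z$ with $\tau(z)>0$, and total variance $\sigma^2$. Then $\operatorname{str}(Z)/\operatorname{str}(z)\in[1/\kappa,\kappa]$ except with probability $C\sigma^2/\tau(z)^2$.*

**Proof** We may assume $\sigma\le\tau(z)$. Expand $e_k(Z)$ in the orthogonal products $\prod_{i\in I}(Z_i-z_i)$. By (3.1),
$$\operatorname{Var}e_k(Z)\le\sum_{l=1}^k\sigma^{2l}e_{k-l}(z)^2\le C\,e_k(z)^2\sigma^2/\tau(z)^2 .$$
Now apply Chebyshev's inequality. $\square$

The mean vector can overstate the strength of a random set, because a few heavy vertices may all be missed with constant probability. We correct for this by discarding them.

**Definition 3.3** *List one side by decreasing weights $d_j$, with probabilities $t_1\ge t_2\ge\cdots$, and let $K\ge2k$. The $K$-block starts at the first index with $t_j\le1-1/K$, if there is one. It ends as soon as its probabilities sum to at least $K$, or when the list ends. Let $\operatorname{str}_K(t)$ be the strength of $(d_jt_j/w)_j$ with the entries in the block set to zero.*

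**Lemma 3.5** *Let $R$ contain each $j$ independently with probability $t_j$. Then*
$$\Pr[\operatorname{str}(R)<\operatorname{str}_K(t)/\kappa]\le C/K,\qquad \Pr[\operatorname{str}(R)\le\kappa\operatorname{str}_K(t)]\ge(1-\kappa^{-k})e^{-K(K+1)}.$$

**Proof** In the block, $1-t_j\ge e^{-Kt_j}$, so $R$ misses it with probability at least $e^{-K(K+1)}$. Given this, $\operatorname{str}(R)^k$ has mean $\operatorname{str}_K(t)^k$. Markov's inequality gives the second bound.

For the first, let $Q$ be the set of indices with $t_j>1-1/K$. Given $R\setminus Q$, each monomial of $\operatorname{str}(R\cup Q)^k$ survives in $\operatorname{str}(R)^k$ with probability at least $1-k/K$. Markov's inequality, applied to the loss, gives $\operatorname{str}(R)\ge\operatorname{str}(R\cup Q)/\sqrt\kappa$ except with probability $C/K$. If $Q$ and the block exhaust the list, we are done.

Otherwise let $h$ be the smallest $d_j/w$ in the block. Put $Z_j=d_j/w$ on $Q$, and $Z_j=\min(d_j/w,h)\mathbf 1_{j\in R}$ elsewhere. Then $\operatorname{str}(R\cup Q)\ge\operatorname{str}(Z)$ and $\operatorname{str}(\mathsf EZ)\ge\operatorname{str}_K(t)$. With $\mu=\sum_{j\notin Q}\mathsf EZ_j\ge Kh$, we have $\sigma^2\le h\mu$ and $\tau(\mathsf EZ)\ge\mu-kh\ge\mu/2$. Apply Lemma 3.4 with $\sqrt\kappa$. $\square$

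## 4 Complete Cascades in CLV Graphs

### 4.1 The Exact Threshold

Consider a sequence of CLV instances, and put $x_0=\operatorname{str}(L_0)=(k!\,p_1\cdots p_k)^{1/k}/w$. For a parameter $\theta>0$, let

$$t_j(x)=\psi(\theta q_jx),\qquad r_i(y)=\begin{cases}1&i\le k,\\ \psi(\theta p_iy)&i>k.\end{cases}$$

Define $F_K(x)=\operatorname{str}_K(t(x))$ on the columns and $H_K(y)=\operatorname{str}_K(r(y))$ on the rows. Write $F$ and $H$ for the same functions with no block removed. These two are nondecreasing, and $F\ge F_K$, $H\ge H_K$.

Call $\theta$ *supercritical* if, for every fixed $K\ge2k$ and all large $N$,

$$H_K(F_K(x))>x\quad\text{for all }x\in[x_0,1/2]. \tag{4.1}$$

Let $\theta_c\in[0,\infty]$ be the infimum of the supercritical values. Finally, let $D=\sum_v\Pr[\deg v<k]$.

**Theorem 4.1** *Fix $k\ge2$ and suppose that $p_1q_1/w\to0$.*

*(a) If $\theta_c<1$ and $D\to0$, then $L_0$ is completely cascading w.h.p.*

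*(b) If $\theta_c>1$ or $D\not\to0$, then the probability that $L_0$ is completely cascading does not tend to 1.*

*If $p_k/\log m\to\infty$, both statements also hold for the $k$ rows of highest degree.*

Multiplying all weights by a constant divides $\theta_c$ by that constant. So $\theta_c$ locates the critical sampling rate with its leading constant.

**Proof** A complete cascade from $k$ rows forces all degrees to be at least $k$. This includes the seeds, since no further row is infected unless they have $k$ common neighbors. Degrees on one side are independent, so success has probability at most $e^{-D/2}$.

We may therefore assume $D\to0$. For large $N$, a vertex is isolated with probability at least $e^{-1.1d_v}$. Thus

$$\sum_ve^{-1.1d_v}\to0. \tag{4.2}$$

In particular $\min_vd_v\to\infty$. This gives $w\ge N$ and $p_1/w\to0$, and hence $x_0\to0$ and $\operatorname{str}(U)\to1$.

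We work in the model of Lemma 3.2. Let $S^*\subseteq U$ and $T^*\subseteq V$ form the smallest closed set containing $L_0$. Put
$$T(x)=\{v_j:\xi_{v_j}\le t_j(x)\},\qquad S(y)=\{u_i:\xi_{u_i}\le r_i(y)\}\supseteq L_0 .$$

**Step 1: stopping the cascade.** Suppose that $\kappa^2\le\theta$ and

$$\operatorname{str}(T(x))\le\kappa y,\qquad\operatorname{str}(S(y))\le\kappa x. \tag{4.3}$$

By Lemma 3.3, $S(y)\cup T(x)$ is then closed, so $\operatorname{str}(S^*)\le\kappa x$.

If $\theta_c>1$, take $\theta\in(1,\theta_c)$ and $\kappa=\min(\sqrt\theta,3/2)$. For some $K$ and infinitely many $N$, some $x$ violates (4.1). Put $y=F_K(x)$. The two events in (4.3) are independent, and Lemma 3.5 bounds their probabilities away from zero. When both hold, $\operatorname{str}(S^*)\le3/4<\operatorname{str}(U)$. This proves (b).

**Step 2: growth through all scales.** Now let $\theta=\kappa^{-3}<1$ be supercritical. By Lemma 3.3, $\operatorname{str}(S^*)\ge x/\kappa^2$ implies $T^*\supseteq T(x)$. Likewise, $\operatorname{str}(T^*)\ge y/\kappa^2$ implies $S^*\supseteq S(y)$. Call $x$ *good* if some $y$ satisfies

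$$\operatorname{str}(T(x))\ge y/\kappa,\qquad\operatorname{str}(S(y))\ge x/\kappa. \tag{4.4}$$

For good $x$, the bound $\operatorname{str}(S^*)\ge x/\kappa^2$ improves to $\operatorname{str}(S^*)\ge x/\kappa$. Hence $\operatorname{str}(S^*)\ge1/(2\kappa^2)$ if all the grid points $x=\kappa^lx_0\le1/2$, $l\ge0$, are good.

Fix a large $K$. We show that, for large $N$, all grid points are good except with probability $C\log K/K$. Their number is unbounded, so Lemma 3.5 alone is not enough.

*Small scales.* There are $O(\log K)$ grid points $x\le Kx_0$. For these take $y=F_K(x)$. By (4.1) and Lemma 3.5, each is good except with probability $C/K$.

*The row inequality for $x>Kx_0$.* Put $\alpha=p_k/w$ and $\nu(y)=\sum_{i>k}p_ir_i(y)/p_k$. Expand $e_k$ according to the number $l$ of non-seeds in a monomial. The terms with $l\le1$ give a lower bound, and $\prod_{i\le k}(p_i/w+\alpha\nu)$ is an upper bound. Therefore

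$$x_0(1+\nu(y))^{1/k}\le H(y)\le x_0(1+\nu(y)). \tag{4.5}$$

The normalized weight vector of $S(y)$ has $\sigma^2\le\alpha^2\nu$, and its mean has $\tau=\alpha(1+\nu)$. Suppose $y$ is deterministic and $H(y)\ge x$. By Lemma 3.4, the second inequality in (4.4) fails with probability at most $C/(1+\nu)\le Cx_0/x$. These probabilities sum to at most $C/K$. It remains to choose such a $y$ for which the first inequality also holds.

*Intermediate scales.* Put $\bar x=2x_0$ and $\bar y=F_K(\bar x)$. By (4.1) and (4.5), $\nu(\bar y)>1$, so $\bar y>0$. Also $q_1\bar x\le2kp_1q_1/w\to0$. The $K$-block of $t(\bar x)$ is therefore an initial segment $\{1,\dots,J\}$ with $J<n$, and its probabilities sum to at least $K$. Let
$$h=q_J/w,\qquad W(x)=\sum_{v_j\in T(x)}\min(q_j/w,h),\qquad\mu(x)=\mathsf EW(x).$$
Then $\mu(\bar x)\ge Kh$ and $\operatorname{Var}W(x)\le h\mu(x)$.

Apply Chebyshev's inequality at the points where $\mu(x)=2^l\mu(\bar x)$, $l\ge0$. Except with probability $8/K$, we have $W\ge\mu/2$ at all of them. By monotonicity, $W\ge\mu/4$ on $[\bar x,\infty)$. On this single event,
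$$\operatorname{str}(T(x))\ge W(x)-kh\ge\mu(x)/8\quad\text{for all }x\ge\bar x.$$

Let $y(x)=\bar y(x/\bar x)^k/(8e)$. Applying (3.2) to the columns $j>J$ gives

$$\mu(x)\ge8y(x)\quad\text{for }\bar x\le x\le1/q_J. \tag{4.6}$$

Let $x_1$ be the largest $x$ with $q_Jx\le1$ and $p_ky(x)\le1$. For $Kx_0<x\le x_1$, choose $y=y(x)$. The first inequality in (4.4) holds on the event above. By (3.2) and $\nu(\bar y)>1$, we have $\nu(y(x))\ge c(x/x_0)^{k^2}$. So (4.5) gives $H(y(x))\ge cx_0(x/x_0)^k\ge x$, since $k\ge2$ and $K$ is large.

*Large scales.* For $x>x_2:=\max(x_1,Kx_0)$, choose $y=F(x)$. Then $H(y)>x$ by (4.1). Let $z_j=q_jt_j(x)/w$ and $\tau(x)=\tau(z)$. The function $\tau(x)$ is nondecreasing, and $\tau(x)\ge\mu(x)-kh\ge\mu(x)/2$ for $x\ge\bar x$.

Both $t(1-\psi(t))$ and $t^2(1-\psi(t))$ are bounded. So coordinate $j$ of the normalized weight vector of $T(x)$ has variance at most
$$C\min\{z_j/(wx),\ 1/(wx)^2\}.$$
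Use the second bound for the $k-1$ largest $z_j$, and the first for the rest. By Lemma 3.4, the first inequality in (4.4) fails with probability at most $C/(wx\tau(x))$.

We claim that $wx_2\tau(x_2)\ge K/2$. If $q_Jx_2\ge1$, this follows from $\tau(x_2)\ge Kh/2$. Otherwise $p_ky(x_2)\ge1$ by the definition of $x_1$. Then (4.6) gives $\tau(x_2)\ge1/p_k$, while $wx_2\ge Kwx_0\ge Kp_k$. This proves the claim. The failure probability at $x$ is thus at most $Cx_2/(Kx)$, and these sum to at most $C/K$.

Since $K$ is arbitrary, $\operatorname{str}(S^*)\ge1/(2\kappa^2)$ w.h.p.

**Step 3: the last vertices.** Fix $\delta>0$. For large $N$, (3.3) gives $1-f_v(S)\le e^{-0.9\delta d_v}$ for every set $S$ of weight at least $\delta w$ opposite to $v$. The vertices with $\xi_v>1-e^{-0.9\delta d_v}$ have expected total weight $o(w)$.

By Step 2 and (3.1), w.h.p. $S^*$ has weight at least $w/(2\kappa^2)$. It follows that w.h.p. $T^*$, and then $S^*$, has weight at least $0.9w$. Every uninfected vertex then lies in
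$$B=\{v:\xi_v>1-e^{-0.81d_v}\}.$$
In particular, each vertex is infected with probability $1-o(1)$, uniformly. So far we have used $D\to0$ only through $\min_vd_v\to\infty$.

By Cauchy-Schwarz and (4.2), the expected weight of $B$ is at most
$$\sum_ve^{-0.55d_v}\le\Big(2N\sum_ve^{-1.1d_v}\Big)^{1/2}=o(\sqrt N).$$
So w.h.p. the uninfected weight is at most $\sqrt N$. Also, w.h.p. $B$ has no vertex of weight above $\sqrt N/2$.

Let $d_v\le\sqrt N/2$, and let $S$ be any set omitting weight at most $\sqrt N$. Independently of its edges into $S$, the vertex $v$ has no neighbor outside $S$ with probability at least $1-d_v\sqrt N/w\ge1/2$. Thus $1-f_v(S)\le2\Pr[\deg v<k]$. An uninfected $v$ must therefore have $\xi_v>1-2\Pr[\deg v<k]$. Such a vertex exists with probability at most $2D$. This proves (a).

**Step 4: seeds chosen by degree.** Fix a small $\varepsilon>0$, and call a row *large* if $p_i\ge p_k/2$. Define graphs $G^\pm$ by multiplying the odds of each edge in a large row by $1\pm\varepsilon$. Their other rows are those of the sampling graph $G$.

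Given its degree, a large row has the same law in all three graphs. By Efron's theorem [6], the law of independent Bernoulli variables conditioned on their sum increases stochastically with that sum. Draw the three degrees of each large row independently. Then couple its three neighborhoods so that they are nested in order of size. Each of $G^\pm$ is independent of the degrees of the large rows of $G$.

Since $p_k/\log m\to\infty$, Chernoff bounds show that w.h.p. $G^-\subseteq G\subseteq G^+$, all large rows of $G$ have degree $(1+o(1))p_i$, and the $k$ rows of highest degree are large. Condition on such degrees, and relabel the large rows by decreasing degree. The new $i$-th row has weight $(1+o(1))p_i$, and the seeds are now the first $k$ rows.

After relabeling, $G^+$ is dominated by the instance with all weights multiplied by $1+2\varepsilon$. Step 1 for that instance gives (b). Similarly, $G^-$ dominates the instance with weights multiplied by $1-2\varepsilon$. Under the hypotheses of (a), Step 2 and the first part of Step 3 apply to that instance. So the seeds w.h.p. infect the original $L_0$, which is w.h.p. completely cascading in $G$. $\square$

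### 4.2 A Bound for All Ranks and All Weights

The next theorem allows $k$ to grow and edge probabilities to be as large as 1.

**Theorem 4.2** *For each $\gamma>0$ there is $c(\gamma)$ with the following property. Let $k\ge1$, and suppose that a CLV instance satisfies*

$$\min\Big\{p_m,\ q_n,\ np^k,\ m\Big(\frac{np^{k+1}}{512k}\Big)^k\Big\}\ge\lambda:=c(\gamma)\,k\log N. \tag{4.7}$$

*Then the $k$ rows of highest degree are completely cascading with probability at least $1-N^{-\gamma}$.*

**Proof** We first show that the seeds have large weight. Put $\Delta=np/(8k)$. Since $p_i\le n$, we have $(m-k)(n-p_k)\le mn(1-p)$. Also $k(1-p)\le\log p^{-k}\le\log n$ and $mp\ge\lambda$. Hence
$$np-p_k\le2nk(1-p)/m\le\Delta.$$

A sum of $n$ independent indicators with mean in $[np-4\Delta,np]$ has variance at most $np(1-p)+4\Delta$. By Bernstein's inequality and $k(1-p)p^{k-1}\le1$, a one-sided deviation of $\Delta$ has probability at most
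$$\exp\Big(-\frac{\Delta^2}{2np(1-p)+9\Delta}\Big)\le\exp\Big(-\frac{np^k}{200k}\Big).$$
Degrees increase stochastically with weights. So, except with probability $N^{1-c(\gamma)/200}$, the rows of $L_0$ have degree above $np-2\Delta$, and all rows of weight below $np-4\Delta$ have smaller degree.

It therefore suffices to fix a set $A$ of $k$ rows of weight at least $np(1-1/(2k))$, and to show that it fails with probability $O(Ne^{-\lambda/128})$. A union bound over at most $N^k$ sets then finishes the proof. We use Lemma 3.2.

Call a vertex *heavy* if its weight is at least a quarter of the average on its side. The heavy vertices of each side carry weight at least $3w/4$. By the power-mean inequality,
$$\sum_{v_j\text{ heavy}}f_{v_j}(A)\ge\frac{n(mp)^k-n(mp/4)^k}{2m^k}\ge\frac38np^k .$$
So at least $t_0=np^k/8$ heavy columns are infected, except with probability $e^{-t_0/4}$.

Suppose $S$ contains at least $s\ge k$ heavy rows. Each is adjacent to $v_j$ with probability at least $q_j/(4m)$. If $sq_j\ge4mk$, then $f_{v_j}(S)\ge1/2$, because a binomial median is at least the integer part of the mean. Otherwise, splitting the rows into $k$ groups of size at least $s/(2k)$ gives $f_{v_j}(S)\ge(sq_j/(16mk))^k$. These bounds depend on $S$ only through $s$, so Chernoff bounds for the $\xi_v$ apply. There are two cases.

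- The columns with $sq_j\ge4mk$ carry weight at least $w/4$. Since $q_j\le m$, columns of total weight at least $w/16$ are infected, except with probability $e^{-np/64}$. Call such a step *final*.
- Otherwise the remaining heavy columns carry weight at least $w/2$. Their lower bounds sum to at least $2g(s)$, where $g(s)=n(sp/(64k))^k$. So at least $g(s)$ heavy columns are infected, except with probability $e^{-g(s)/4}$.

The same holds with the sides exchanged and $g'(t)=m(tp/(64k))^k$.

Follow the deterministic sequence $s_{l+1}=g'(t_l)$, $t_{l+1}=g(s_{l+1})$. By (4.7), $s_1\ge\lambda$, and so $t_1\ge2t_0$. By homogeneity, both sequences at least double at each step. A step that is not final has output at most $N$, so a final step occurs. The failure probabilities up to that step sum to $O(e^{-\lambda/64})$.

One side now has infected weight at least $w/16$. Every vertex on the other side expects at least $\lambda/16\ge2k$ neighbors in such a set, so $1-f_v\le e^{-\lambda/128}$. Except with probability $2Ne^{-\lambda/128}$, that side is completely infected, and then so is the first. $\square$

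Theorem 3.1 turns these results into recovery guarantees.

**Theorem 4.3** *Under the hypotheses of Theorem 4.1(a) or Theorem 4.2, and with the seeds and probability stated there, ICMC recovers all non-degenerate matrices of rank $k$ from the same set $\Omega$.*

**Remark:** For $m\le n$, condition (1.1) gives $np^{k+1}\ge\lambda$ and $m\ge\lambda$, so it implies (4.7). For $m=n$, the fourth bound in (4.7) follows from the third.

For fixed $k$, the four bounds have the right order. Take Erdős-Rényi graphs with $p\le1/2$ and seeds $L_0$. A given row is isolated, a given column is isolated, and the seeds have no common neighbor, with probabilities at least $e^{-2np}$, $e^{-2mp}$ and $e^{-2np^k}$, respectively. If $\zeta=(2np^{k+1})^k\le1/2$, no new row is infected with probability at least $e^{-2m\zeta}/2$. If $\zeta>1/2$, the fourth quantity is $\Omega(m)$. Thus failure probability $N^{-\gamma}$ forces all four quantities to be $\Omega(\log N)$.

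## 5 Thresholds for Power-Law Samples

Fix $k\ge2$ and $\beta>2$, and put $a=1/(\beta-1)$. Let $m=n$ and $p_i=q_i=d(n/i)^a$, where $1\le d=o(n^{1-a})$. Edge probabilities above 1 are truncated. Then $w\sim dn/(1-a)$. Define

$$\omega=\frac{q_1^2}{w}\sim(1-a)\,dn^{2a-1},\qquad\Sigma=\sum_{j\le n}j^{-(k+1)a},\qquad\rho=\frac{\omega^k\Sigma}{k!},$$

$$P(s)=k!\sum_{l=0}^ke_{k-l}(1,2^{-a},\dots,k^{-a})\frac{s^l}{l!},\qquad\rho_c=\Big(\max_{s>0}\frac{s}{P(s)^k}\Big)^{1/(k+1)}.$$

**Theorem 5.1** *The probability that the $k$ rows of highest degree are completely cascading has the following limits.*

*(a) For $2<\beta\le3$, it tends to 1 if $d-\log n-(k-2)\log\log n\to\infty$, and to 0 if this difference tends to $-\infty$.*

*(b) For $3<\beta<k+2$, it tends to 1 if $\omega\to\infty$, and to 0 if $\omega\to0$.*

*(c) For $\beta\ge k+2$, it tends to 1 if $\liminf\rho>\rho_c$, and to 0 if $\limsup\rho<\rho_c$.*

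| Exponent | Order of the number of entries at the threshold |
|---|---|
| $2<\beta\le3$ | $n\log n$ |
| $3<\beta<k+2$ | $n^{2-2/(\beta-1)}$ |
| $\beta=k+2$ | $n^{2-2/(k+1)}(\log n)^{-1/k}$ |
| $\beta>k+2$ | $n^{1+(1-1/k)(\beta-2)/(\beta-1)}$ |

Table 1: Thresholds for ICMC. Condition (1.1) requires more than $n^{2-1/(k+1)}$ entries in every case.

**Proof** Truncation affects only the columns $j\le\omega^{1/a}=o(n)$, which carry weight $o(w)$. So $u_1,\dots,u_k$ have expected degrees $(1-o(1))p_i$. By Chernoff bounds, w.h.p. they are the rows of highest degree. We work with $L_0$, for which success is monotone in $d$.

**Checking (4.1).** Fix $\theta\le1$ and $K$, assume $d\to\infty$, and write $b_j=q_j/w$. Constants may now depend on $\beta$, $\theta$ and a fixed value of $\rho$. Capping the $b_j$ at any $h>0$ and using (3.1) gives

$$F_K(x),\ H_K(x)\ \ge\ \sum_j\min(b_j,h)\,t_j(x)-(K+k)h. \tag{5.1}$$

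Call $x$ *expanding* if both $F_K(x)$ and $H_K(x)$ are at least $\min(2x,3/4)$. If every $x\ge x'$ is expanding, then (4.1) holds on $[x',1/2]$.

Let $I$ be the number of $j$ with $q_jx\ge1$. If $I=n$, then (5.1) with $h=b_1$ gives $\psi(\theta dx)-o(1)$. This is bounded away from zero, and tends to 1 for $x\ge d^{-1/2}$, so $x$ is expanding. If $1\le I<n$, then $x<2/q_I$, and $h=b_I$ gives $(\psi(\theta)I-K-k)b_I$. Hence

$$x\text{ is expanding whenever }I\text{ and }Iq_I^2/w=\omega I^{1-2a}\text{ exceed a large constant.} \tag{5.2}$$

**Success in (a) and (b).** By monotonicity, assume $d\le2\log n$ in (a) and $\omega\le\log n$ in (b). In both cases $\omega\to\infty$. Let $J=\lceil(\omega\log\omega)^{1/(2a)}\rceil\le n^{1/2+o(1)}$. Lower the first $J$ weights on each side to $q_J$, keeping the denominator $w$.

The resulting subgraph is a CLV instance. Its weights are the lowered ones times a common factor $1-O(n^{-c})$, which does not affect our estimates. Its largest edge probability is $\eta=q_J^2/w\sim1/\log\omega$, and $J\eta^k\to\infty$.

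In this instance $q_Jx_0\ge\eta$. For $x_0\le x\le1/q_J$, (5.1) with $h=b_J$ gives at least
$$\big(cJ(q_Jx)^k-K-k\big)b_J\ge c'J\eta^kx,$$
so $x$ is expanding. For larger $x$, we have $I\ge J$ and $\omega I^{1-2a}\ge c\min(\omega,d)\to\infty$, so (5.2) applies. Thus $\theta_c=0$.

In (b), $d$ is at least a power of $n$, so $D\to0$. For (a), let $\frac12\log n\le d\le2\log n$. A vertex of weight $q\le\log^2n$ has edge probabilities $O(n^{-c})$, and so $\Pr[\deg<k]=\Theta(q^{k-1}e^{-q})$. Heavier vertices contribute negligibly. We have $q_{n-r}\ge d+adr/n$ for all $r$, and $q_{n-r}\le d+O(1)$ for $r\le n/d$. Therefore, with or without the lowering,

$$D=\Theta(nd^{k-2}e^{-d}). \tag{5.3}$$

This tends to zero above the stated threshold, and Theorem 4.1(a) applies.

**Failure in (a) and (b).** In (a) we may assume $d\ge\frac12\log n$. Then $D\to\infty$ by (5.3), so w.h.p. some vertex has degree below $k$.

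In (b), take $\theta=4$, $\kappa=2$ and $x=y=x_0=\Theta(b_1)$. Here $\Sigma=O(1)$. The expected normalized weights of $T(x_0)$ and $S(x_0)\setminus L_0$ are $O(b_1\omega^k\Sigma)=o(x_0)$. Markov's inequality and the expansion used for (4.5) give (4.3) w.h.p. So the cascade stops at strength $o(1)$.

**Case (c).** By monotonicity, assume that $\rho$ is a positive constant. Now $\Sigma\to\infty$, so $\omega\to0$. Also $d=n^{(1-a)(1-1/k)+o(1)}\ge n^{1/3-o(1)}$, so $D\to0$.

For any fixed $\theta$, put $\rho'=\rho\theta^k$. Let $x=b_1u$, with $u$ in a compact subset of $(0,\infty)$. Then $t_j(x)\sim(\theta\omega uj^{-a})^k/k!$. The vector $(b_jt_j(x))$ has entries $o(b_1)$ and sum $(1+o(1))b_1\rho'u^k$.

For any fixed $l$, the block removes at most $O(l\omega^k)b_1+(K+1)l^{-a}b_1$. Hence it removes $o(b_1)$. The same holds for the non-seed rows. Uniformly in $u$, and with or without the block,
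$$F_K(b_1u)\sim b_1\rho'u^k,\qquad H_K(b_1u)\sim b_1P(\rho'u^k)^{1/k}.$$
Put $s=\rho'^{\,k+1}u^{k^2}$. Then $H_K(F_K(x))/x$ tends to $P(s)^{1/k}/u$. This limit exceeds 1 exactly when $\rho'^{\,k+1}>s/P(s)^k$.

Suppose $\rho<\rho_c$. Choose $\theta=\kappa^2>1$ with $\rho'<\rho_c$, and choose $u$ so that $s$ maximizes $s/P(s)^k$. With $y=F(x)$, we have $H(y)\le x$ for large $n$. On both sides $\tau=\Theta(b_1)$, and
$$\sigma^2=O\Big(b_1^2\omega^k\sum_jj^{-(k+2)a}\Big)=o(b_1^2).$$
Lemma 3.4 gives (4.3) w.h.p., so the cascade stops.

Suppose $\rho>\rho_c$, and choose $\theta<1$ with $\rho'>\rho_c$. Then (4.1) holds on $[x_0,Bb_1]$ for every fixed $B$. Now let $x=b_1u$ with $u\ge B$.

If $I\le n^{3/4}$, the indices $j>n^{3/4}$ have $q_jx<1$, and they carry at least a fifth of $\Sigma$. So (5.1) with $h=b_1$ gives at least $(cu^k-K-k)b_1\ge2x$ when $B$ is large. If $I>n^{3/4}$, then $\omega I^{1-2a}\ge cdn^{-1/4}\to\infty$, and (5.2) applies. Hence $\theta$ is supercritical, and Theorem 4.1(a) completes the proof. $\square$

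**Remark:** Below the threshold in (a), w.h.p. some row or column has fewer than $k$ observed entries. Its factor vector can then be moved slightly, changing $M$ while preserving both the observations and non-degeneracy. No algorithm can recover $M$ in that situation. For $2<\beta\le3$, ICMC therefore has the same threshold as unique recoverability.
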